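\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Two Collisions Suffice: A Short Proof for Similarity Search\\ with Sketched LSH and No Distance Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Meisburger and Shrivastava on SLASH, an LSH (locality sensitive hashing) index whose buckets are heavy hitter sketches. The theorem says that if at most $k$ of $n$ points lie close to a query, then $O(n^\rho)$ merges of sketches of size $O(k)$ identify its near neighbors, with no distances computed. Our proof consists of two union bounds. No far point is likely to collide with the query twice, and a near point is likely to have a sketch cell to itself. We need no Chernoff bound, no heavy hitter theorem and no i.i.d.\ assumption. The original statement needs one qualification. Within the stated cost, all near neighbors can be found with probability $1-\delta$ for every fixed $\delta>0$, but we show that the failure probability cannot tend to zero.
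\end{abstract}

\section{Introduction}

Similarity search is a basic step in retrieval, recommendation and de-duplication. Given $n$ data points, a metric $D$ and a query $q$, we want the points within distance $r$ of $q$, and we will tolerate extra points at distance less than $cr$. The LSH algorithm~\cite{im} collects candidates from hash buckets and measures the distance to each. On very large datasets this last step is expensive, since it needs access to the data vectors.

{\bf Counting Collisions instead of Computing Distances:} One can judge a candidate by how often it collides with the query. Broder~\cite{broder} declares two documents near-duplicates when at least two of their concatenated MinHash features agree. C2LSH~\cite{gan} selects candidates by a collision threshold. FLASH~\cite{wang} ranks them by frequency in fixed-size reservoirs, and its reservoir guarantee needs an assumption on how collisions are correlated.

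{\bf SLASH and Its Original Analysis:} Meisburger and Shrivastava~\cite{slash} store a mergeable Topkapi sketch~\cite{mandal} in place of each bucket. Their argument has four steps. It concentrates the collision counts by a Chernoff bound, compares each neighbor's count with the total noise, invokes the heavy hitter guarantee of Topkapi, and reconciles the two resulting constraints on the key length. The calculation asks for at least $n^{2\rho}$ tables, although the theorem states $n^\rho$. With $n^\rho$ tables a near neighbor may collide with the query only once in expectation, so its count is not concentrated. We know of no other proof of the theorem.

{\bf Related Guarantees:} Coleman, Baraniuk and Shrivastava~\cite{coleman} had already chosen the key length so that one neighbor outweighs all far points together. They use median-of-means estimates and sparse recovery to obtain sub-linear memory. FLINNG~\cite{engels} avoids distance computations through group testing and distance-sensitive Bloom filters. Its query time is $\tilde O(n^{1/2+\gamma})$, where $\gamma$ is the analogue of $\rho$. Both results concern other data structures.

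{\bf Our Focus and Contributions:} We analyze the algorithm of~\cite{slash} directly from the update rules of its sketch.

{\bf 1. A Proof by Two Union Bounds:} At the stated parameters, the query's buckets together contain at most $k+1$ distinct points in expectation. A near point is therefore usually alone in its cell and counted exactly, and we never have to show that it is heavy. A given far point collides twice with probability $O(1/n^2)$, so a threshold of two excludes all far points at once. The ingredients are familiar: the first-moment count of far collisions is from~\cite{im}, the two-match rule appears in~\cite{broder}, and isolation by a universal hash is standard for sketches such as Count-Min~\cite{cormode}. Our contribution is to show that they are enough.

{\bf 2. The Meaning of High Probability:} If ``high probability'' means $1-o(1)$, the theorem of~\cite{slash} is false, and no change of key length repairs it. That paper also adopts a convention under which constant failure probabilities are left unstated and reduced at logarithmic cost. We prove the theorem in this sense at exactly its parameters. We also obtain any fixed success probability, for all neighbors at once, within exactly its cost. The counterexample is in Appendix~2 and plays no part in the proof.

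\section{Background}

\subsection{The LSH Algorithm}

The $(K,L)$-parameterized algorithm keeps $L$ tables. The key of $x$ in table $i$ is the tuple $H_i(x)=(h_{i,1}(x),\dots,h_{i,K}(x))$, where the $KL$ functions are drawn independently from an LSH family. We say that $x$ \emph{collides} with $q$ in table $i$ if $H_i(x)=H_i(q)$. A standard family for sets is MinHash, which returns the first element of a set under a random ordering of the universe. Its collision probability is the Jaccard similarity $|x\cap q|/|x\cup q|$.

\subsection{Topkapi}

One row of the Topkapi sketch~\cite{mandal} will be enough. It has $B$ cells and a universal hash $g$, so that $\Pr[g(x)=g(y)]\le 1/B$ for distinct identifiers $x,y$. Each cell holds a label and a count, initially $(\text{null},0)$. We use the operations as given in~\cite[Appendix~2]{slash}.

{\bf Insertion:} Identifier $x$ goes to cell $g(x)$. If the label is $x$, the count rises by one. Otherwise it falls by one, and if it is no longer positive the cell becomes $(x,1)$.

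{\bf Merging:} Two sketches with the same $g$ are combined cell by cell. Equal labels add their counts. For unequal labels, the one with the larger count survives, with the difference as its count. Ties are broken arbitrarily.

{\bf Querying:} The sketch reports the labels whose counts reach a chosen threshold. We choose the threshold two.

Say that a merged cell has \emph{received} everything received by its two parents. Each insertion and merge preserves the following two properties.
\begin{enumerate}
\item[(P1)] A cell's count is at most the number of copies of its label that it has received.
\item[(P2)] A cell that has received $j\ge1$ copies of $x$ and nothing else holds $(x,j)$.
\end{enumerate}
For (P1), a new label starts at one, and its count grows only when another copy arrives or a cell with the same label is merged in. For (P2), no competing label is present to subtract anything.

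\section{Overall Algorithm}

We recall SLASH, which is Algorithms~1 and~2 of~\cite{slash}. The data is split arbitrarily among $m$ machines. All machines share $H_1,\dots,H_L$ and an independently drawn $g$. Every data point has its own identifier.

{\bf Pre-processing Phase:} For each local point $x$ and each $i\le L$, a machine inserts the identifier of $x$ into its sketch $T_i[H_i(x)]$.

{\bf Querying:} Each machine merges its $L$ sketches $T_i[H_i(q)]$. The results are merged along a binary tree of machines, and the final sketch is queried.

{\bf Boosting:} Running \emph{$R$ copies} means building $R$ independent indexes and returning the union of their reports.

\section{Analysis of Algorithm: Correctness and Computation Complexity}

\subsection{LSH Preliminaries}

Fix the dataset and the query $q$. Call a data point $x$ \emph{near} if $D(q,x)\le r$ and \emph{far} if $D(q,x)\ge cr$, as in the appendix of~\cite{slash}.

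\begin{definition}
An LSH family is $(r,cr,p_1,p_2)$-sensitive if $\Pr[h(x)=h(y)]\ge p_1$ whenever $D(x,y)\le r$, and $\Pr[h(x)=h(y)]\le p_2$ whenever $D(x,y)\ge cr$.
\end{definition}

The two probability bounds are printed in reverse in the definition in~\cite{slash}. Its proof uses the standard directions given here.

\begin{definition}
The instance is $k$-bounded if at most $k$ data points are not far. An answer is \emph{correct} if it contains every near point and no far point.
\end{definition}

A correct answer in particular solves the $(c,r)$-approximate near-neighbor problem. The parameters of~\cite{slash} are $K=K^*$ and $L=n^\rho$, where
\[
K^*=\frac{\log n}{\log(p_1/p_2)},\qquad
\rho=\frac{\log(1/p_1)}{\log(p_1/p_2)},\qquad\text{so that}\quad p_1^{-K^*}=n^\rho .
\]
We treat $0<p_2<p_1<1$ and $\delta\in(0,1)$ as constants. The bound $k\in\{1,\dots,n\}$ may grow with $n$.

\begin{theorem}\label{thm:main} {\bf [Main Result]}
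Take any $k$-bounded instance with $n$ sufficiently large, and an $(r,cr,p_1,p_2)$-sensitive family with $\frac{\log p_1}{\log p_2}<\frac12$. Then $\rho<1$, and SLASH with sketches of size $B=O(k)$ has the following guarantees.
\begin{enumerate}
\item {\bf At the original parameters.} With $K=\lceil K^*\rceil$ and $L=\lceil p_1^{-K}\rceil=O(n^\rho)$, each near point is reported with probability at least $1/5$, and some far point is reported with probability at most $1/n$. The answer from $R$ copies is correct with probability at least $1-k(4/5)^R-R/n$.
\item {\bf With a constant factor more tables.} With the same $K$ and a single index of $L=O(n^\rho)$ tables, each near point is reported with probability at least $1-\delta$, and some far point is reported with probability $O(1/n)$.
\item {\bf All neighbors at the original cost.} With $R=\lceil5\ln(2k/\delta)\rceil$ copies, key length $K=K^*-O(\log R)$, and at most $n^\rho$ tables in total, the answer is correct with probability at least $1-\delta$.
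\end{enumerate}
The query merges one sketch per table on each machine and then combines the machines' results. It computes no distances and does no post-filtering.
\end{theorem}

{\bf Proof:} See Appendix~1.

{\bf Asymptotic Running Time:} A single index in parts 1 and 2, or all the copies in part 3, cost $O(n^\rho\log n)$ hash evaluations and $O(n^\rho)$ merges of size $O(k)$ per machine. Combining machines takes $\lceil\log_2m\rceil$ rounds. Taking $R=\lceil10\ln n\rceil$ in part 1 gives failure probability $O(\log n/n)$ for a logarithmic factor more.

{\bf Top-$k$ Queries:} The main text of~\cite{slash} reads the $k$ largest counts from the final sketch. When no far point reaches the threshold, at most $k$ labels do, and they outrank all others. The top-$k$ list then contains every point that we report.

{\bf I.I.D.\ Assumption:} The probabilities are over the hash functions only. The theorem applies to i.i.d.\ data by conditioning on the sample.

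{\bf Comment on High Probability:} The next proposition shows that the qualifications in Theorem~\ref{thm:main} are necessary.

\begin{proposition}\label{prop:tight}
Let $n\ge4$ be a power of $4$ and $1\le k\le n$. There is a randomly ordered $k$-bounded instance for MinHash, with $p_1=1/2$ and $p_2=1/8$, on which SLASH with $tn^\rho$ tables in total ($t\ge1$) behaves as follows, whatever the threshold and the number of copies.
\begin{enumerate}
\item If $K=K^*$, the probability that all near points are reported is at most $(1-4^{-t})^k$.
\item If $k=m=1$ and the sketches have $B$ cells, then for every $K\ge1$ the near point is missed with probability at least $4^{-2t^2B}$.
\end{enumerate}
\end{proposition}

{\bf Proof:} See Appendix~2.

At $K=K^*$ and $L=n^\rho$, the failure probability can thus be at least $1/4$. Reducing it to $\delta\le1/2$ at this key length requires $t\ge\log_4(k/(2\delta))$. So the logarithmic cost of boosting in part 1 of the theorem is necessary, and part 3 has to change the key length. Finally, with $O(n^\rho)$ tables and $O(k)$ cells, no key length gives failure probability $o(1)$ on all instances.

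\section{Implications and Conclusion}

The guarantee for SLASH comes from the sparsity of what a query sees. With keys of length about $K^*$, few distinct identifiers reach the merged sketch, and far ones rarely reach it twice. The rule for resolving conflicts within a cell hardly matters: any mergeable cell satisfying (P1) and (P2) gives the same theorem, for every dataset, partition and merge order.

\section{Appendix 1: Proof of Main Theorem}

\subsection{Two Union Bounds}

\begin{lemma}\label{lem}
For any positive integers $K,L,B$, put $a=(L-1)p_1^K$ and $b=nLp_2^K$. On a $k$-bounded instance, for each near point $x$,
\[
\Pr[\text{some far point is reported}]\le\frac{b^2}{2n},
\qquad
\Pr[x\text{ is missed}]\le(1+a)e^{-a}+\frac{k+b}{B}.
\]
\end{lemma}

\begin{proof}
Let $f_y$ be the number of tables in which $y$ collides with $q$. The final sketch has received exactly $f_y$ copies of $y$.

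By (P1), a reported point collides in two different tables. A union bound over far points and pairs of tables gives $n\binom L2p_2^{2K}\le b^2/(2n)$.

By (P2), $x$ is reported unless $f_x\le1$, or some $y\ne x$ has both $f_y\ge1$ and $g(y)=g(x)$. If $p\ge p_1^K$ is the probability that $x$ collides in one table, the first event has probability
\[
(1-p)^{L-1}\bigl(1+(L-1)p\bigr)\le(1+a)e^{-a},
\]
because $1-p\le e^{-p}$ and $(1+u)e^{-u}$ is decreasing for $u\ge0$. Since $g$ is independent of the $H_i$, the second event has probability at most $\frac1B\sum_y\Pr[f_y\ge1]$. Far points contribute at most $nLp_2^K=b$ to this sum, and the others at most $k$.
\end{proof}

\subsection{Substituting the Parameters}

The inequality $\rho<1$ is a rearrangement of $\log p_1/\log p_2<1/2$. For a constant $t\ge1$ and any $1\le s\le\sqrt n$, set
\[
K=\left\lceil\frac{\log(n/s)}{\log(p_1/p_2)}\right\rceil,\qquad L=\lceil t\,p_1^{-K}\rceil .
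\]
Then $np_2^K\le sp_1^K$ and $p_1(s/n)^\rho\le p_1^K\le(s/n)^\rho=o(1)$. Hence $L=O((n/s)^\rho)$, $a=t+o(1)$ and $b\le s(t+o(1))$. For large $n$, Lemma~\ref{lem} gives
\begin{equation}\label{eq:one}
\Pr[\text{some far point is reported}]\le\frac{s^2t^2}{n},\qquad
\Pr[x\text{ is missed}]\le(1+o(1))\Bigl(\frac{1+t}{e^{t}}+\frac{k+st}{B}\Bigr).
\end{equation}
With $t=1$ and $B=\lceil20(k+s)\rceil$, the second bound is below $4/5$, since $2/e+1/20<0.79$. A near point is absent from the union of $R$ such copies only if every copy misses it. Therefore
\begin{equation}\label{eq:many}
\Pr[\text{the answer from $R$ copies is not correct}]\le k(4/5)^R+Rs^2/n .
\end{equation}

{\bf Part 1:} Take $s=t=1$ in \eqref{eq:one} and \eqref{eq:many}.

{\bf Part 2:} In \eqref{eq:one}, take $s=1$, a constant $t$ with $(1+t)e^{-t}\le\delta/3$, and $B=\lceil3(k+t)/\delta\rceil$.

{\bf Part 3:} In \eqref{eq:many}, take $R=\lceil5\ln(2k/\delta)\rceil$ and $s=(2R/p_1)^{1/\rho}$. The number of tables is $RL\le(2R/p_1)(n/s)^\rho=n^\rho$, and $K=K^*-O(\log R)$. Both $R$ and $s$ are polylogarithmic in $2k\le2n$. Thus $B=O(k)$, and for large $n$ we have $s\le\sqrt n$ and $Rs^2/n\le\delta/2$. Finally, $k(4/5)^R\le ke^{-R/5}\le\delta/2$. \qed

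\section{Appendix 2: Limits on the Success Probability}

We prove Proposition~\ref{prop:tight}.

{\bf Instance:} Use the Jaccard distance with $r=1/2$ and $cr=7/8$. MinHash then has $p_1=1/2$ and $p_2=1/8$, so $\log p_1/\log p_2=1/3$, $\rho=1/2$ and $2^{K^*}=\sqrt n$. The query is the set $q=\{1,\dots,8\}^n$. The data points are its subsets
\[
x_j=\{u\in q:u_j\le4\}\quad(1\le j\le k),\qquad
y_j=\{u\in q:u_1\le4,\ u_j\le2\}\quad(k<j\le n).
\]
The $x_j$ are near and the $y_j$ are far. Assign identifiers by a uniformly random permutation, and insert the points in order of identifier. A subset of $q$ has the same MinHash as $q$ exactly when it contains the first element of $q$. That element is uniform in $q$, so its coordinates are independent.

{\bf Too Few Collisions:} Let $T=t\sqrt n$ be the number of tables. Since $1-z\ge4^{-z}$ on $[0,1/2]$, each $x_j$ collides in no table with probability
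\begin{equation}\label{eq:absent}
(1-2^{-K})^T\ge4^{-T2^{-K}}.
\end{equation}
These $k$ events are independent. At $K=K^*$ the right side is $4^{-t}$, which proves part 1.

{\bf Crowded Buckets:} Now let $k=m=1$. If $2^K>\sqrt n/(2tB)$, then $T2^{-K}<2t^2B$, and part 2 follows from \eqref{eq:absent}. Suppose instead that $2^K\le\sqrt n/(2tB)$, and fix a table. Given that $x_1$ collides in it, the number $N$ of far points in the query's bucket is binomial with parameters $n-1$ and $4^{-K}$. Hence
\[
\mathbb E\Bigl[\frac1{N+1}\Bigr]=\frac{1-(1-4^{-K})^n}{n4^{-K}}\le\frac{4^K}{n}.
\]
Condition further on all hash functions and on the set of identifiers in this bucket. Its sketch is now determined and holds at most $B$ labels, while the identifier of $x_1$ is uniform among the $N+1$ identifiers. So the overall probability that $x_1$ is a label of this sketch is at most $2^{-K}\cdot B4^K/n$. Merging creates no labels, so $x_1$ is reported with probability at most $TB2^K/n\le1/2$. It is therefore missed with probability at least $1/2\ge4^{-2t^2B}$. \qed

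{\bf I.I.D.\ Data:} The example with $k=1$ also arises from i.i.d.\ sampling. Use $M$ coordinates in place of $n$. Let each sample be $x_1$ with probability $1/n$, and otherwise $y_j$ for a uniform $j\in\{2,\dots,M\}$. As $M\to\infty$, the probability that the sample contains $x_1$ and has no repeated point tends to $(1-1/n)^{n-1}>1/e$. Conditioned on this event, the sample is the instance above in uniformly random order, up to renaming coordinates and ignoring unused ones.

\end{document}
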